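# Quadratic third-order tensor programming with sign patterns on surfaces: the sharp threshold for tight semidefinite relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite programming (SDP) relaxation of a homogeneous quadratic third-order tensor program is known to be tight, for any number of constraints, if one change of signs of the variables makes all off-diagonal coefficients nonpositive. We ask how far this condition may fail when the variable has size $n_1\times n_2\times n_3$. Suppose that the common sign pattern of the coefficient matrices is a signed graph cellularly embedded in a closed surface of Euler genus $g$, and that the condition fails around at most $2k$ faces. We prove that the relaxation of the homogeneous problem is tight if $n_2n_3\ge g+k+1$, with two exceptions: for $k=0$, the projective plane requires $n_2n_3\ge3$ and the torus requires $n_2n_3\ge4$. With arbitrary linear terms, the same holds with $n_2(n_3-1)$ in place of $n_2n_3$. These thresholds are independent of $n_1$ and of the number of constraints. They are best possible for every surface and every $k$.

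**Keywords** quadratic third-order tensor programming, SDP relaxation, signed graph, matrix completion, Borsuk–Ulam theorem

**MSC:** 90C20, 90C22, 05C10, 05C22

## 1. Introduction

A tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ can be read as $n_3$ matrices $X^1,\dots,X^{n_3}$ of size $n_1\times n_2$, its slices. It can also be read as $n_2n_3$ vectors in $\mathbb R^{n_1}$, its fibres. Yang, Yang and Zhao [17] introduced the *quadratic third-order tensor programming* (QTTP) problem

$$
\min f_0(\mathcal X)\quad\text{s.t.}\quad f_p(\mathcal X)\le0,\quad p=1,\dots,m,\tag{1.1}
$$

where

$$
f_p(\mathcal X)=\sum_{l=1}^{n_3}\big(A^p\bullet X^l(X^l)^T+2B^p\bullet X^l\big)+c^p
$$

and the matrices $A^p$ are symmetric. The problem is *homogeneous* if every $B^p$ is zero.

They gave two kinds of conditions for a tight SDP relaxation. The first compares $m$ with the size of the tensor. It rests on rank reduction [2, 13], as do the results for matrix variables in [3, 4]. The second, for homogeneous problems, is the condition of Kim and Kojima [9]: there are signs $s_i$ such that $s_is_jA^p_{ij}\le0$ for all $p$ and all $i\ne j$. This allows any $m$, but it asks as much of a tensor with many fibres as of a single vector. Can additional fibres make up for a failure of the sign condition, and how many are needed?

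The common sign pattern of the $A^p$ is a signed graph. The Kim–Kojima condition says that no cycle of this graph has an odd number of negative edges; see [15], and [10] for recent developments. We consider patterns drawn on a surface, such as planar networks and periodic grids. A face whose boundary traverses negative edges an odd number of times is called *frustrated*. For a closed connected surface $S$ of Euler genus $g=2-\chi(S)$ and an integer $k\ge0$, put

$$
R(S,k)=\begin{cases}g+2&\text{if }k=0\text{ and }S\text{ is the projective plane or the torus},\\ g+k+1&\text{otherwise.}\end{cases}\tag{1.2}
$$

We prove that $R(S,k)$ is exactly the number of fibres needed for tightness of all homogeneous problems whose pattern is cellularly embedded in $S$ with at most $2k$ frustrated faces. Arbitrary linear terms cost exactly one more slice. For example, four fibres suffice for homogeneous problems with nonnegative off-diagonal coefficients supported on a toroidal square grid of any size.

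The question is equivalent to one about low-rank positive semidefinite completion. Without sign information, Laurent and Varvitsiotis [11] bound the required rank by the treewidth plus one, and show that it is unbounded on planar graphs. The closest earlier result is due to Tanigawa [16]. He proved that rank three suffices for signed graphs with no all-negative $K_4$ minor, and that rank two suffices if the triangle with edges of both signs is also excluded. This covers plane patterns with two frustrated faces (see also [1]). It does not cover all plane patterns with four, since the all-negative $K_4$ is one of them.

Our upper bound adapts ideas from spectral geometry. Helffer, M. and T. Hoffmann-Ostenhof and Owen [7] used nodal sets to bound ground state multiplicities in a continuous analogue of the planar case. The idea of sorting nodal domains by Euler characteristic and applying the Borsuk–Ulam theorem is Sévennec's [14]; see also Otal and Rosas [12]. To use it here, we first refine the pattern so that all kernel vectors of the dual SDP matrix have connected nodal domains. We then treat the two lowest strata together, which gives the exact constant.

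Section 2 reduces tightness to a parameter of the sign pattern. Section 3 proves the upper bound. Section 4 constructs patterns that attain it on every surface.

We write $A\bullet B=\operatorname{Tr}A^TB$, and $E_{ij}$ for a matrix unit. Graphs may have parallel edges but no loops. An embedding is *cellular* if every face is an open disc. For a vertex set $C$, $N(C)$ is the set of its neighbours outside $C$, and $N[C]=C\cup N(C)$.

## 2. Semidefinite relaxation of the QTTP problem with a sign pattern

Put $Y=\sum_lX^l(X^l)^T$ and $M=\frac1{n_3}\sum_lX^l$. Relaxing the relation between these matrices gives

$$
\begin{aligned}\min\quad&A^0\bullet Y+2n_3B^0\bullet M+c^0\\ \text{s.t.}\quad&A^p\bullet Y+2n_3B^p\bullet M+c^p\le0,\quad p=1,\dots,m,\\&Y\succeq n_3MM^T.\end{aligned}\tag{2.1}
$$

This is the relaxation of [17] with its $n_3$ blocks averaged. It is *tight* if its value equals that of (1.1).

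Let $G$ be a graph on $\{1,\dots,n_1\}$ with edge signs $\sigma(e)=\pm1$. A closed walk is *odd* if the product of its signs is $-1$, and *even* otherwise. *Switching* at a vertex reverses the signs of the edges at that vertex. Two signings with the same odd cycles differ by switchings.

**Definition 2.1**
Let $\mathcal K(G)$ be the convex cone generated by all diagonal matrices and the matrices $-\sigma(e)(E_{ij}+E_{ji})$ for edges $e=ij$. Problem (1.1) *has pattern* $G$ if $A^0,\dots,A^m\in\mathcal K(G)$. A symmetric matrix $W$ *dominates* $Y$ if

$$
W_{ii}=Y_{ii}\ \text{ for all } i,\qquad\sigma(e)W_{ij}\ge\sigma(e)Y_{ij}\ \text{ for all edges } e=ij.
$$

Let $\rho(G)$ be the least $r$ such that every $Y\succeq0$ is dominated by some $W\succeq0$ of rank at most $r$.

Thus a positive edge permits $A^p_{ij}\le0$, a negative edge permits $A^p_{ij}\ge0$, and a pair of edges of opposite signs permits any value. If $G$ has no odd cycle, there are signs $s_i$ with $\sigma(ij)=s_is_j$. The vector $x_i=s_i\sqrt{Y_{ii}}$ then gives a dominating matrix $xx^T$, so $\rho(G)=1$. This is the argument of [9].

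Since domination fixes the diagonal, compactness shows that the matrices dominated by some $W\succeq0$ of rank at most $r$ form a closed set. It is therefore enough to consider $Y\succ0$ in the definition of $\rho$.

**Proposition 2.1**
*The relaxation (2.1) is tight for all homogeneous problems with pattern $G$ if and only if $n_2n_3\ge\rho(G)$. It is tight for all problems with pattern $G$ if and only if $n_2(n_3-1)\ge\rho(G)$. When the relevant inequality holds, every feasible point of (2.1) yields a feasible tensor with no larger objective value.*

*Proof.* In the homogeneous case $M$ plays no role, and the matrices $Y$ arising from tensors are the positive semidefinite matrices of rank at most $r=n_2n_3$.

In the general case, apply to the slices an orthogonal $n_3\times n_3$ matrix whose first row is constant and positive. The new slices are $\sqrt{n_3}M,V^2,\dots,V^{n_3}$, and

$$
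Y=n_3MM^T+\sum_{l\ge2}V^l(V^l)^T.
$$

So $(Y,M)$ arises from a tensor exactly when $Y-n_3MM^T$ is positive semidefinite of rank at most $r=n_2(n_3-1)$.

Suppose that $r\ge\rho(G)$. Replace $Y$ in the first case, or $Y-n_3MM^T$ in the second, by a dominating positive semidefinite matrix of rank at most $r$. None of the values $A^p\bullet Y$ increases, and the new point arises from a tensor.

Suppose that $r<\rho(G)$. Choose $Y^*\succ0$ with no such dominating matrix. Minimize $-\operatorname{Tr}Y$ subject to

$$
Y_{ii}\le Y^*_{ii},\qquad Y_{ii}+Y_{jj}-2\sigma(e)Y_{ij}\le Y^*_{ii}+Y^*_{jj}-2\sigma(e)Y^*_{ij}
$$

for all vertices $i$ and edges $e=ij$. In the general case, also impose $M=0$ by linear inequalities. This problem has pattern $G$, and its relaxation has value $-\operatorname{Tr}Y^*$. The feasible tensors form a nonempty compact set. A tensor attaining $-\operatorname{Tr}Y^*$ would give a matrix of rank at most $r$ dominating $Y^*$. Hence the gap is positive. $\square$

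The second part of the next proposition is a form of the stress matrix argument of rigidity theory [6].

**Proposition 2.2**
1. *Switching does not change $\rho$. Adding vertices or edges does not decrease it, and neither does replacing an edge by a path with the same product of signs.*
2. *Let $G$ be simple. If every positive semidefinite $Z\in\mathcal K(G)$ that is nonzero on all edges has nullity at most $d$, then $\rho(G)\le d$.*

*Proof.* 1. Only subdivision needs an argument. Suppose that a new vertex $v$ subdivides $ij$, and switch so that $iv$ is positive. Extend a Gram matrix on $G$ by giving $v$ the vector of $i$. In any dominating Gram matrix, the vectors of $v$ and $i$ are again equal, by the equality case of the Cauchy–Schwarz inequality. Its restriction to $G$ therefore dominates the original matrix.

2. Let $Y\succ0$, and put $C=\sum_{ij}\sigma(ij)(E_{ij}+E_{ji})$, summed over the edges. Maximize $C\bullet W$ over all $W\succeq0$ dominating $Y$. The feasible set is compact, and $Y+\varepsilon C$ is a Slater point for small $\varepsilon>0$. By SDP duality, an optimal $W$ satisfies $ZW=0$ for some

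$$
Z=D-\sum_{ij}(1+\lambda_{ij})\sigma(ij)(E_{ij}+E_{ji})\succeq0,
$$

with $D$ diagonal and all $\lambda_{ij}\ge0$. Hence $\operatorname{rank}W\le d$. $\square$

## 3. Tightness results for sign patterns on a surface

Let $G$ be cellularly embedded in $S$ with at most $2k$ frustrated faces. Their number is even, because the face boundaries together traverse each edge twice. Choose a set $P\subset S\setminus G$ of $2k$ points, with an odd number in each frustrated face and an even number in every other face.

Let $\Omega$ be the universal cover of $S\setminus P$, with deck group $\Gamma$. By van Kampen's theorem there is a homomorphism $w:\Gamma\to\{\pm1\}$ that gives each closed walk of $G$ its sign and is $-1$ on a small loop around each point of $P$. We call group elements and closed curves even or odd according to $w$.

Until Theorem 3.1, assume that $w$ is nontrivial and that $(S,k)$ is not one of the two exceptions in (1.2). If $2-g-2k<0$, we identify $\Omega$ with the hyperbolic plane, on which $\Gamma$ acts by isometries. Otherwise $S\setminus P$ is the twice-punctured sphere or the Klein bottle, and $\Omega$ is the Euclidean plane.

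Any graph drawn in $S\setminus P$ receives signs from $w$. On the vertices of its preimage in $\Omega$, choose signs $s$ such that

$$
s(\gamma\hat v)=w(\gamma)s(\hat v),\qquad\gamma\in\Gamma.\tag{3.1}
$$

Give each edge the product of the values of $s$ at the ends of any lift. Every closed walk then has the sign prescribed by $w$.

**Lemma 3.1**
*There is a connected simple graph $G'$ drawn in $S\setminus P$, and signed in this way, such that $\rho(G)\le\rho(G')$ and any two odd cycles of $G'$ are joined by $t=2g+2k+1$ vertex-disjoint paths.*

*Proof.* Triangulate $S$ so that the points of $P$ are pairwise nonadjacent vertices. Remove small open discs around these points, disjoint from $G$, and call the remaining surface $S_0$. The part of the 1-skeleton in $S_0$ is a connected graph. It meets every noncontractible closed curve in $S_0$.

Take $2t$ slightly perturbed copies $\Lambda_1,\dots,\Lambda_{2t}$ of this graph in $S_0$, in general position with respect to each other and to $G$. In particular, no point lies on three copies. Form their union with $G$, add arcs in $S_0$ if needed to connect it, and put vertices at all crossings. Subdivide edges to obtain a simple graph $G'$. By Proposition 2.2, $\rho(G)\le\rho(G')$.

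A set of fewer than $t$ vertices misses some $\Lambda_a$. This subgraph is connected and meets every odd cycle, so the set cannot separate two odd cycles. Menger's theorem gives the paths. $\square$

Fix a positive semidefinite $Z\in\mathcal K(G')$ that is nonzero on all edges. For a vector $x$, let $H(x)$ be the subgraph on the support of $x$ whose edges are those with $\sigma(ij)x_ix_j>0$. It has no odd cycle. The first step of the next proof follows van der Holst's nodal argument [8].

**Lemma 3.2**
*The graph $H(x)$ is connected for every nonzero $x\in\ker Z$.*

*Proof.* Let $C$ be the vertex set of a component of $H(x)$. Let $y$ agree with $x$ on $C$ and vanish elsewhere. Then

$$
0\le y^TZy=y^TZ(y-x)=-\sum_{i\in C,\ j\notin C}Z_{ij}x_ix_j.
$$

Every term $Z_{ij}x_ix_j$ in this sum is nonnegative. Hence $Zy=0$, and no edge joins $C$ to another component.

For $v\in N(C)$, the equation $(Zy)_v=0$ gives neighbours $i,j\in C$ with $\sigma(vi)x_i>0>\sigma(vj)x_j$. A path from $i$ to $j$ in $H(x)$ has the sign of $x_ix_j$. Together with $vi$ and $vj$, any such path forms an odd cycle.

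Suppose that there are two components $C_1$ and $C_2$. Since $G'$ is connected, each $N[C_i]$ contains an odd cycle. Lemma 3.1 gives $t$ disjoint paths from $N[C_1]$ to $N[C_2]$. After shortening, they avoid $C_1\cup C_2$ and run from vertices $v_1,\dots,v_t\in N(C_1)$ to $N(C_2)$.

Contract a spanning tree of each of the two components of $H(x)$ to a vertex $c_i$. We obtain a bipartite graph drawn in $S\setminus P$, with $t+2$ vertices and $3t$ edges. Each $v_a$ is joined to $c_2$ by one edge, which follows its path, and to $c_1$ by two edges that form an odd closed curve.

Let $F$ be the number of faces of this graph in $S$ that are discs. A disc face of length two has an odd boundary, so it contains a point of $P$. All other disc faces have length at least four. Thus $4F-4k\le6t$, and Euler's formula gives

$$
2-g\le(t+2)-3t+F\le2-\frac t2+k.
$$

This contradicts $t=2g+2k+1$. $\square$

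A *sheet* is a component $U$ of the preimage in $\Omega$ of a nonempty connected subgraph $H\subseteq G'$ with no odd cycle. Two translates of a sheet are equal or disjoint. The stabilizer $\Gamma_U$ is the image of $\pi_1(H)$ in $\Gamma$, and it consists of even elements. If $U\subseteq U'$, then $\Gamma_U\subseteq\Gamma_{U'}$.

**Lemma 3.3**
*The group $\Gamma_U$ is free of rank at most $g+k-1$.*

*Proof.* Take a regular neighbourhood of $H$, and fill in those complementary components that are discs containing no point of $P$. Call the resulting subsurface $T$. All closed curves in $T$ are even, so $T\ne S$. No component of its complement in $S\setminus P$ is a disc. Hence $\pi_1(T)$ injects into $\Gamma$, and its image is $\Gamma_U$. So $\Gamma_U$ is free of rank $1-\chi(T)$.

Each disc component of $S\setminus T$ has an even boundary, and therefore contains at least two points of $P$. There are at most $k$ such components. The other components have nonpositive Euler characteristic. It follows that $\chi(T)\ge2-g-k$. $\square$

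Call the rank of $\Gamma_U$ the *level* of $U$. Among the sheets of a fixed level, inclusion generates an equivalence relation, whose equivalence classes we call *classes*.

We use two standard facts about a discrete torsion-free group of isometries of the hyperbolic plane.

* Every nontrivial cyclic subgroup lies in a unique maximal cyclic subgroup, and the latter is its own normalizer.
* For a free subgroup of finite rank $j\ge2$, the limit set has no isolated points, and attracting fixed points of hyperbolic elements are dense in it. The convex hull of the limit set, modulo the subgroup, has area $2\pi(j-1)$.

**Lemma 3.4**
*Suppose that $\Omega$ is the hyperbolic plane. The stabilizer of a class of level $j\ge1$ consists of even elements. If $j=1$, it is infinite cyclic.*

*Proof.* First let $j\ge2$, and let $K(U)$ be the interior of the convex hull of the limit set of $\Gamma_U$. We claim that $K(U)\cap\gamma K(U)=\emptyset$ for $\gamma\notin\Gamma_U$.

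A common point would lie inside two ideal polygons, with vertices in the respective limit sets. We may take all these vertices to be distinct attracting fixed points. Since the polygons meet, two vertices of one separate two vertices of the other on the circle at infinity. A sheet contains a ray converging to the attracting fixed point of any hyperbolic $\eta$ in its stabilizer: join a vertex to its image under $\eta$, and iterate. Thus $U$ and $\gamma U$ contain curves whose ends alternate on the circle. These curves must meet, which is impossible. This proves the claim.

Define $\phi_U$ to be $w(\gamma)$ on $\gamma K(U)$, for each $\gamma\in\Gamma$, and zero elsewhere. The set where it is nonzero has area $2\pi(j-1)$ modulo $\Gamma$. If $U\subseteq U'$, then $K(U)\subseteq K(U')$, so $\phi_{U'}=\phi_U$ wherever $\phi_U\ne0$. If the levels agree, the areas agree, and so $\phi_{U'}=\phi_U$ almost everywhere. Thus $\phi_U$ depends only on the class, up to a null set. Since $\phi_{\gamma U}=w(\gamma)\phi_U$, no odd element stabilizes the class.

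Now let $j=1$. The groups $\Gamma_U$ of a class all lie in one maximal cyclic group $\langle\delta\rangle$. The stabilizer of the class normalizes $\langle\delta\rangle$, so it is a nontrivial subgroup of $\langle\delta\rangle$. If $\delta$ is even, we are done.

Suppose that $\delta$ is odd. The quotient $\Omega/\langle\delta\rangle$ is an open annulus or Möbius band. The image of $U$ in it contains a noncontractible simple cycle, which is even. A noncontractible simple closed curve in such a surface represents $\delta^{\pm1}$ or $\delta^{\pm2}$. Hence $\Gamma_U=\langle\delta^2\rangle$ for every $U$ in the class.

In the annulus $\Omega/\langle\delta^2\rangle$, the images of $U$ and $\delta U$ are disjoint connected sets, each separating the two ends. One therefore lies above the other. Whether $U$ lies above $\delta U$ is unchanged by inclusion, so it is constant on the class. The answer is reversed for $\delta U$. Hence no odd power of $\delta$ stabilizes the class. $\square$

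Let $\Delta$ be the simplicial complex whose vertices are the sheets and whose simplices are the chains under inclusion. The group $\Gamma$ acts on $\Delta$.

**Lemma 3.5**
*There is a map $\Psi:\Delta\to\mathbb R^{g+k+1}\setminus\{0\}$, continuous on each simplex, such that $\Psi(\gamma z)=w(\gamma)\Psi(z)$.*

*Proof.* *The hyperbolic case.* Here $g+k\ge2$. We make three choices.

1. Sheets of level $0$ have trivial stabilizers. Assign them points $c(U)\in\Omega$ with $c(\gamma U)=\gamma c(U)$.

2. By Lemma 3.4, the classes $\kappa$ of level at least $2$ can be given signs with $\epsilon(\gamma\kappa)=w(\gamma)\epsilon(\kappa)$.

3. A vector bundle of rank three over a surface has a nowhere zero section. So there is a continuous map $\Phi$ from $\Omega$ to the unit sphere of $\mathbb R^3$ with $\Phi(\gamma y)=w(\gamma)\Phi(y)$. Let $\kappa$ be a class of level $1$. By Lemma 3.4, $\Phi$ descends to the quotient of $\Omega$ by the stabilizer of $\kappa$. This quotient is homotopy equivalent to a circle, so the descended map is null-homotopic. Lift such a homotopy to $\Phi_\kappa(y,\tau)$, where $\Phi_\kappa(\cdot,0)=\Phi$ and $\Phi_\kappa(\cdot,1)$ is constant. Do this for one class in each orbit, and extend by
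$$\Phi_{\gamma\kappa}(\gamma y,\tau)=w(\gamma)\Phi_\kappa(y,\tau).$$

A point $z\in\Delta$ is a convex combination of the sheets in a chain. Let $t_j$ be the total weight of those of level $j$. They all belong to one class $\kappa_j$. Let $c(z)$ be the weighted centre of the points $c(U)$ for the sheets of level $0$, that is, their normalized weighted sum in the hyperboloid model. Put

$$
\Psi(z)=\Big((t_0+t_1)\,\Phi_{\kappa_1}\Big(c(z),\frac{t_1}{t_0+t_1}\Big),\ \big(t_j\,\epsilon(\kappa_j)\big)_{2\le j\le g+k-1}\Big).
$$

Entries with a zero prefactor are read as zero. The class $\kappa_1$ is irrelevant when $t_1=0$, and $c(z)$ is irrelevant when $t_0=0$. So $\Psi$ is well defined and continuous on each simplex. It is nonzero because $\sum_jt_j=1$, and it has the required symmetry by construction.

*The twice-punctured sphere.* Here $\Gamma$ is generated by the odd translation $(x,y)\mapsto(x+1,y)$, and all sheets have level $0$. Take $\Psi(z)=(\cos\pi x,\sin\pi x)$, where $x$ is the first coordinate of the Euclidean weighted centre $c(z)$.

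*The Klein bottle.* Here $\Gamma$ is generated by $\alpha(x,y)=(x+1,-y)$ and $\beta(x,y)=(x,y+1)$, and the levels are $0$ and $1$. A sheet $U$ of level $1$ is invariant under a nonzero translation and stays within bounded distance of a line. This line is horizontal or vertical, since otherwise $U$ and $\alpha U$ would be distinct and would cross.

Consider a class of horizontal sheets and an odd glide reflection $\delta\in\Gamma$. Such a $\delta$ exists because the glide reflections generate $\Gamma$. Whether $U$ lies above $\delta U$ is constant on the class. The answer is reversed for $\delta U$, so $\delta$ does not stabilize the class. The answer also differs for sheets far above and far below the axis of $\delta$. Hence every translation stabilizing the class is horizontal, and is thus a power of the even element $\alpha^2$. The stabilizer therefore consists of even elements. It is infinite cyclic, because horizontal displacement embeds it in $\mathbb Z$.

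If there are no vertical sheets, the construction of the hyperbolic case now applies, with Euclidean centres. If there is a vertical sheet, its image in the annulus $\Omega/\langle\beta\rangle$ contains an even noncontractible simple cycle. Then $\beta$ is even and $\alpha$ is odd. In this case, replace $\Omega$ in the construction by the $x$-axis, on which $\alpha$ acts by unit translation and $\beta$ acts trivially. Take $\Phi(x)=(\cos\pi x,\sin\pi x,0)$, and count vertical sheets as level $0$. Choice 1 is still possible because their stabilizers act trivially. Choice 3 is possible because the quotient of the axis by the stabilizer of a horizontal class is a circle. $\square$

We can now prove the upper bound.

**Theorem 3.1**
*Let the signed graph $G$ be cellularly embedded in a closed connected surface $S$ with at most $2k$ frustrated faces. Then $\rho(G)\le R(S,k)$. Consequently, for problems with pattern $G$ and any number of constraints, the relaxation (2.1) is tight*

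1. *in the homogeneous case, if $n_2n_3\ge R(S,k)$;*
2. *for arbitrary $B^0,\dots,B^m$, if $n_2(n_3-1)\ge R(S,k)$.*

*Proof.* If $w$ is trivial, then $\rho(G)=1$. The two exceptional cases follow from the case $k=1$ on the same surface. We may therefore use the preceding lemmas. By Lemma 3.1 and Proposition 2.2, it suffices to show that $d=\dim\ker Z$ is at most $g+k+1$.

The set $\{x\in\ker Z:\|x\|_1=1\}$ is the boundary of a centrally symmetric $d$-dimensional polytope. The sign vector of $x$ is constant on the relative interior of each face. A simplex of the barycentric subdivision has vertices $x^0,\dots,x^q$, where each sign vector extends the preceding one. Thus

$$
H(x^0)\subseteq\dots\subseteq H(x^q).
$$

By Lemma 3.2, these graphs are connected.

Lift each vector $x$ to the function $\hat x(\hat v)=s(\hat v)x_v$. It has constant sign on each sheet over $H(x)$. By (3.1), the sheets on which it is positive form one orbit of $\ker w$. Choose such a sheet $U_0$ for $x^0$, and let $U_i$ be the sheet over $H(x^i)$ containing $U_0$. Then $\hat x^i$ is positive on $U_i$. On the simplex, define

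$$
\sum_i\lambda_ix^i\longmapsto\Psi\Big(\sum_i\lambda_iU_i\Big).
$$

Another choice of $U_0$ moves the whole chain by an even element and does not change the value. Hence the definitions agree on common faces. Replacing every $x^i$ by $-x^i$ moves the chain by an odd element and negates the value.

We have obtained a continuous odd map from a $(d-1)$-sphere to $\mathbb R^{g+k+1}\setminus\{0\}$. The Borsuk–Ulam theorem gives $d\le g+k+1$. The statements about tightness follow from Proposition 2.1. $\square$

## 4. A class of QTTP problems showing that the threshold is sharp

A *framework* is a signed graph with a vector $a_i$ at each vertex. Its *dimension* is the dimension of the span of these vectors. It is *rigid* if the only positive semidefinite matrix dominating its Gram matrix is that Gram matrix itself. A rigid framework of dimension $n$ on $G$ shows that $\rho(G)\ge n$.

Adding edges preserves rigidity. So does adding a vertex $v$, joined to some old vertices $i$, with

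$$
a_v=\sum_i\sigma(vi)a_i.\tag{4.1}
$$

Indeed, let vectors $b_i$ have a dominating Gram matrix. Their inner products on the old vertices are those of the $a_i$. Expanding the square gives

$$
\Big\|b_v-\sum_i\sigma(vi)b_i\Big\|^2\le\Big\|a_v-\sum_i\sigma(vi)a_i\Big\|^2=0,
$$

which determines $b_v$.

**Definition 4.1**
A *panel* is a rigid framework cellularly embedded in a closed surface, with a distinguished face bounded by a cycle of positive edges, the *rim*. A panel *shows* a list of vectors if distinct rim vertices carry these vectors in this cyclic order. Write $\bar L$ for the reverse of a list $L$.

* A panel is *mirrored* if it shows $(L,\bar L)$ for some basis $L$ of its span.
* A panel is a *block* if it shows $(T,-\bar T,E,\bar E)$ for some bases $T$ and $E$ of its span.

Entries of a shown list may be omitted. We may also repeat an entry, or insert the sum of two consecutive entries between them. To do so, draw a new rim inside the distinguished face, with one vertex for each entry of the new list. Join each new vertex by positive edges to the one or two old vertices from which its vector is formed. By (4.1), the result is a panel with the same surface, dimension and number of frustrated faces.

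These operations turn a basis into any number of consecutive bases. Starting from $u_{11},\dots,u_{nn}$, form the triangular array $u_{ij}=u_{i,j-1}+u_{i+1,j}$ row by row. Keep only its two sides,

$$
(u_{11},u_{12},\dots,u_{1n}),\qquad(u_{1n},u_{2n},\dots,u_{nn}).
$$

Both are bases, and the process can be repeated. This is de Casteljau's subdivision scheme; triangular arrays also underlie the planar examples of Colin de Verdière [5].

**Lemma 4.1**
*A mirrored panel on $S_1$ and a block on $S_2$ give a mirrored panel on the connected sum $S_1\#S_2$. The dimensions add, and so do the numbers of frustrated faces.*

*Proof.* Place the two frameworks in orthogonal subspaces. Let the block show

$$
(t_1,\dots,t_d,-t_d,\dots,-t_1,E,\bar E).
$$

Apply the operations above symmetrically to the two halves of the mirrored list, so that the first panel shows

$$
(L_0,L_1,\dots,L_d,\bar L_d,\dots,\bar L_1,\bar L_0),
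$$

where every $L_j$ is a basis of its span.

Remove the two distinguished faces. Join the rims by an annulus so that the two lists run around it in the same direction. For $j=1,\dots,d$, draw positive edges from the vertex carrying $t_j$ to all vertices of $L_j$, and from the vertex carrying $-t_j$ to all vertices of $\bar L_j$. These edges can be drawn without crossings. They cut the annulus into discs bounded by positive edges. One of these discs is bounded by a cycle showing $(L_0,E,\bar E,\bar L_0)$, and we take it as the new distinguished face.

Consider vectors with a dominating Gram matrix. By rigidity, they are the images of the original vectors under linear isometries $J_1$ and $J_2$ of the two spans. For each $u$ in $L_j$, the new edges give

$$
\langle J_2t_j,J_1u\rangle\ge0,\qquad\langle-J_2t_j,J_1u\rangle\ge0.
$$

So each $J_2t_j$ is orthogonal to the image of $J_1$. The two images are therefore orthogonal, and the combined framework is rigid. $\square$

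**Lemma 4.2**
*The following blocks exist:*

1. *on the sphere, a block of dimension one with two frustrated faces;*
2. *on the projective plane, a block of dimension one with no frustrated face;*
3. *on the torus, a block of dimension two with no frustrated face.*

*Proof.* For parts 1 and 2, take two vertices carrying $1$ and $-1$ in $\mathbb R$. Join them by two positive edges, which form the rim, and by one negative edge, which makes the framework rigid. On the sphere, the negative edge divides the complement of the distinguished face into two frustrated faces. On the projective plane this complement is a Möbius band. Draw the negative edge across the band so as to cut it into one disc. The boundary of this disc traverses the negative edge twice, so it is not frustrated. In both cases, repeating entries gives the list $(1,-1,-1,-1)$, as required.

For part 3, take vertices $1,2,3,4$ carrying

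$$
x=(1,0),\qquad y=(1,1),\qquad z=(0,1),\qquad y=(1,1),
$$

respectively. Join $1$ to $3$ by the path $Q_1=1,2,3$ with positive edges, a negative edge $Q_2$, and the path $Q_3=1,4,3$ with positive edges. Vectors $b_i$ with a dominating Gram matrix satisfy

$$
\|b_2-b_1-b_3\|^2=4-2\langle b_2,b_1\rangle-2\langle b_2,b_3\rangle+2\langle b_1,b_3\rangle\le0.
$$

Equality forces $\langle b_1,b_3\rangle=0$ and $b_2=b_1+b_3$. Likewise $b_4=b_1+b_3$, so the framework is rigid.

Identifying opposite sides of a hexagon embeds this graph in the torus with one face, whose boundary is $Q_1Q_2^{-1}Q_3Q_1^{-1}Q_2Q_3^{-1}$. Its ten corners lie at the vertices

$$
1,2,3,1,4,3,2,1,3,4.
$$

Draw a rim of length ten inside the face. Join its vertices to these corners by edges with signs

$$
+,+,+,-,-,-,-,-,+,+.
$$

The sign changes exactly where the boundary traverses $Q_2$, so none of the ten new quadrilaterals is frustrated. With vectors given by (4.1), the rim shows

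$$
x,\ y,\ z,\ -x,\ -y,\ -z,\ -y,\ -x,\ z,\ y.
$$

Take the entries in positions $7,8,1,2,5,6,6,7$, repeating entries where needed. This gives $(T,-\bar T,E,\bar E)$ with $T=(-y,-x)$ and $E=(-y,-z)$. $\square$

**Theorem 4.1**
*For every closed connected surface $S$ and every $k\ge0$, there is a signed graph $G$, cellularly embedded in $S$ with at most $2k$ frustrated faces, such that $\rho(G)=R(S,k)$. If $n_2n_3<R(S,k)$, some homogeneous problem with pattern $G$ has a positive relaxation gap. If $n_2(n_3-1)<R(S,k)$, some problem (1.1) with pattern $G$ has a positive relaxation gap.*

*Proof.* Start with two vertices on the sphere that carry the same nonzero vector and are joined by two positive edges. This is a mirrored panel of dimension one. Using Lemma 4.1, attach $k$ spherical blocks. Then attach $g/2$ toroidal blocks if $S$ is orientable, or $g$ projective blocks if it is not. The result is a rigid framework of dimension $g+k+1$ on $S$, with $2k$ frustrated faces.

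For the two exceptional cases, give every edge of $K_n$ a negative sign, and place at its vertices a regular simplex centred at the origin. Vectors $b_i$ with a dominating Gram matrix satisfy $\|\sum_ib_i\|^2\le0$, which forces equality on every edge. So this framework is rigid, of dimension $n-1$.

The graph $K_4$ embeds in the projective plane as the antipodal quotient of the cube. The graph $K_5$ embeds in the torus as the square grid modulo the lattice generated by $(2,1)$ and $(-1,2)$. All faces of these embeddings have length four, so none is frustrated. The dimensions are $3$ and $4$.

In every case $\rho(G)\ge R(S,k)$, and Theorem 3.1 gives equality. Proposition 2.1 supplies the problems with a positive gap. $\square$
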